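# The Exact Breakdown Point of Robust Blackbox Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanski et al. showed that a smooth concave blackbox function can be maximized when up to 23.9% of the measurements in each epoch are arbitrarily corrupted. We let the adversary spend its corruptions anywhere in the run, and we determine exactly how many can be tolerated. For concave Lipschitz functions on $\mathbb R^d$ the critical fraction is $1/(d+2)$. Below it, an efficient algorithm that sees only function values converges exponentially fast. At or above it, no algorithm converges. For minima of $s\le d$ smooth concave functions the critical fraction is $1/(s+1)$. In particular, it is $1/2$ for the functions in the original theorem. Our algorithms repeatedly re-measure small certificates and need no bound on the number of corruptions.

## 1 Introduction

Policy search is often posed as the problem

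$$\max_{\theta\in\Theta}F(\theta),\tag{1}$$

where $\Theta\subset\mathbb R^d$ is a known compact convex set of diameter $\mathcal B$ and the reward $F$ is available only through measurements of its values. We take $F$ concave and $L$-Lipschitz, with maximizer $\theta^*$. An adversary may replace some measurements by arbitrary numbers. The others are exact.

The main theorem of Choromanski et al. [1] treats smooth $F$. Their algorithm, RBO, takes $O(d)$ measurements per epoch and recovers a gradient by LP decoding. If at most a fraction $\rho^*\approx0.239$ of *every* epoch is corrupted, its average error over $T$ epochs is at most $\frac{13}{2}\mathcal BL/\sqrt T$. The constant $\rho^*$ is the limit of LP decoding with Gaussian measurements [2, 3].

The restriction to every epoch matters, because it makes every decoded gradient accurate. One fully corrupted epoch can send the next iterate anywhere in $\Theta$. We assume only that $K$ of the $N$ measurements in the whole run are corrupted, and ask for which ratios $K/N$ the error can still tend to zero.

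Total corruption budgets have been studied with first-order feedback. Paes Leme, Podimata and Schneider [4] obtain regret $O(C+d\log T)$ for budget $C$. In the related cutting-plane game and in inverse optimization, recent bounds are $O(C+d)$ [5] and $O(C+\sqrt d)$ [6]. Gösgens and Van Parys [7] treat a budget on squared subgradient errors. When a fixed fraction of the feedback is false, the error bounds obtained from these results stay bounded away from zero. Krishnamurthy et al. [8] use Carathéodory's theorem to construct reliable cuts in corrupted contextual search. In the Rényi–Ulam game of yes/no questions with lies, the critical fraction is Berlekamp's $1/3$ [9, 10]. We know of no published result that determines the critical fraction for (1) in higher dimension.

We prove that

$$N=(1+\eta)(d+2)K+\mathrm{poly}(d,1/\eta)\log(2/\varepsilon)$$

measurements suffice for error $\varepsilon\mathcal BL$, and that $(d+2)K$ do not. No smoothness is needed. If $F$ is the minimum of $s\le d$ smooth concave functions, such as the worst reward over $s$ environments, the exact constant is $s+1$. The case $s=1$ raises the 23.9% of [1] to the optimal 50%, against a stronger adversary.

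The constant has a simple meaning. Optimality is certified by $s$ linearizations, with $s=d+1$ in general. Checking such a certificate costs $s$ queries for each lie that sustains it, and outvoting that lie costs one more. The difficulty is to conduct the whole search at this price, since a cutting-plane method ordinarily relies on more than $d+1$ answers at once.

Section 2 turns function values into gradients, Section 3 gives the algorithms, and Section 4 states the guarantees. Most proofs are in the Appendix.

## 2 A Coding Perspective on Gradient Estimation

In the algorithms and lemmas we normalize $\mathcal B=L=1$ and $0\in\Theta$. As in [1], measurements may be taken just outside $\Theta$.

### 2.1 Decoding one batch

A *site at* $x\in\Theta$ consists of $k$ random points near $x$ and a randomly chosen decoder. Once drawn, a site is fixed. A *batch* measures its $k$ points once. The decoder maps the reported values to an *answer* $A=(v,g)\in\mathbb R\times\mathbb R^d$ with $\|g\|\le1$, and a *weight* $w\in[0,1]$.

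**Lemma 1.** *Let $k\ge d+1$ and $\xi,\beta\in(0,1)$. A site at $x$ can be drawn so that, with probability at least $1-\beta$, it has a fixed true answer $A^*=(v^*,g^*)$ with the following properties.*

*(a) $F$ is differentiable at a point $x'$ for which $\|x'-x\|$, $|v^*-F(x')|$ and $\|g^*-\nabla F(x')\|$ are all at most $\xi/3$.*

*(b) In every batch, the number $c$ of corrupted measurements satisfies*

$$c\ge\tfrac12(k-d)(1-w)\ \text{ if }A=A^*,\qquad c\ge\tfrac12(k-d)(1+w)\ \text{ if }A\ne A^*.$$

Part (a) and concavity give

$$|v^*-F(x)|\le\xi,\qquad F(\theta)\le F(x)+\langle g^*,\theta-x\rangle+\xi\quad(\theta\in\Theta).\tag{2}$$

The lemma combines known ideas. A concave function is almost affine near a random point [11]. Its values along a moment curve are therefore close to a Reed–Solomon codeword, which we decode by the Welch–Berlekamp method [12], using linear programming as in [13]. Randomly shifted rounding makes the answer reproducible [14]. The weight is Forney's reliability [15].

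### 2.2 From batches to queries

Corrupting half of a batch can produce a false answer. Weights let us avoid this loss of a factor two. Fix an integer $m\ge1$ and put $k=(m+1)d$. A *query* at a site repeats batches until some answer has score at least $m$, and returns that answer. The *score* of an answer is the total weight of the batches in this query that gave it, minus the total weight of the others. A *lie* is a query that returns a false answer.

The $i$-th site is drawn with $\beta=\gamma/(2i^2)$. With probability at least $1-\gamma$ all sites satisfy Lemma 1, and we work on this event. Let $T$ and $\ell$ count the completed queries and the lies so far.

**Lemma 2.** *At any moment when $T\le\alpha\ell+T_0$ with $\alpha\ge2$, we have*

$$N\le(1+1/m)^2\alpha K+(m+1)^2d\,(T_0+2).$$

*Proof.* Consider one query, finished or not, with $n$ complete batches containing $(k-d)\Lambda$ corruptions. By Lemma 1(b), $n\le2\Lambda+\mathrm{score}(A^*)$. This score never exceeds $m+1$. The scores of two distinct answers have sum at most zero, so for a lie $\mathrm{score}(A^*)\le-m$. In that case $n\ge m$ gives $\Lambda\ge m$.

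Now let $n$ and $\Lambda$ denote totals over all queries. Then $\Lambda\ge m\ell$ and

$$n\le2(\Lambda-m\ell)+(m+1)(T+1)\le(1+1/m)\alpha\Lambda+(m+1)(T_0+1).$$

Finally, $N\le k(n+1)$ and $k\Lambda\le(1+1/m)K$. ∎

## 3 Auditing Certificates by Reusing Sites

### 3.1 Records, audits and sweeps

A *record* is created by a query at a fresh site. It stores the answer and a counter equal to $1$. An *audit* repeats the query, adding $1$ to the counter for each answer equal to the stored one and subtracting $1$ otherwise. It ends with a *pass* when the counter exceeds its value at the start of the audit. It ends with *revocation* when the counter reaches $0$. Creation counts as the first pass.

A *sweep* of a set of records audits them from youngest to oldest, and is abandoned at a revocation. For a record that has just been created, creation replaces its audit in the first sweep. To *confirm a set $n$ times* is to perform $n$ sweeps, giving up at a revocation.

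A *void sweep* is applied to a set whose records cannot all be true and whose youngest record has just been created. If it completes, its passes are cancelled: each counter is lowered by $1$, and the youngest record is forgotten. All other sweeps are *ordinary*.

The counters and cancellations come from majority and frequent-element algorithms [16, 17]. Checking and backtracking are familiar from noisy search [18].

### 3.2 General concave functions

For $y\in\mathbb R^d$, a record *at $y$* uses a site at the projection $x$ of $y$ onto $\Theta$. Following [19], its answer $(v,g)$ defines

$$h=g+\frac{x-y}{\|x-y\|},$$

with $h=g$ if $y\in\Theta$. Let $a=h/\|h\|$, or any unit vector if $h=0$. The record's *cut* is $\{z:\langle a,z-y\rangle\ge0\}$. Let $W_0=[-2,2]^d$. A set of records *excludes* a body if no translate of that body lies in the intersection of $W_0$ with their cuts.

Algorithm 1 alternates a minimum-norm iteration with rescaling, in the spirit of [20]. The inner iteration retains at most $d+1$ records. Its coordinates may rest on false records, so its conclusion is converted into a certificate that is valid by itself. That certificate is confirmed so often that, if it is false or later revoked, the adversary has also paid for the wasted inner work.

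---

**Algorithm 1: Audited cutting planes**

**Parameters:** $r=\varepsilon/4$, $\xi=\varepsilon/6$, $\delta=1/(4d^2)$, $D=1+\delta^{-2}$, $H=m^2D$.

**State:** an outer list $\mathcal O$ and an inner list $\mathcal I$ of sets of records, initially empty, and a current output, initially $0$. A revocation deletes from both lists every set containing the revoked record. Whenever $\mathcal O$ changes, $\mathcal I$ is emptied and a new *stage* begins.

**Repeat:** let $W$ be the intersection of $W_0$ with the cuts of all records in $\mathcal O$.

1. If $W$ contains no Euclidean ball of radius $r$, choose at most $d+1$ records from $\mathcal O$ that exclude this ball. Set the output to the point $x\in\Theta$ of the chosen record with the largest $v$. Sweep the chosen set until a revocation occurs.

2. Otherwise use affine coordinates, fixed for the stage, with norm $|\cdot|$ such that
$$\{|z|\le1/(2d)\}\subset W\subset\{|z|\le1\}.$$
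Let $\varphi_i(z)$ be the signed distance in these coordinates to the boundary of cut $i$, positive inside. For a set $S$ of records put
$$\nu(S)=\min\{|z|^2:\varphi_i(z)\ge\delta\text{ for all }i\in S\},$$
with minimizer $z(S)$ and $\min\emptyset=\infty$. Let $S$ be the last set of $\mathcal I$, or $\emptyset$ if there is none.

   (a) If $\nu(S)\le1$, choose $S'\subset S$ with $|S'|\le d$ and $z(S')=z(S)$. Create a record $R$ at $z(S)$. Confirm $S'\cup\{R\}$ $m$ times, and on success append it to $\mathcal I$.

   (b) If $\nu(S)>1$, choose at most $d+1$ records from $S$ and $\mathcal O$ that exclude $\{|z|\le\delta\}$. Confirm this set $H$ times, and on success append it to $\mathcal O$.

---

### 3.3 Minima of smooth functions

Suppose $F=\min(f_1,\dots,f_s)$, where the $f_j$ are concave and, after normalization, $\kappa$-smooth with $\kappa\ge1$. The algorithm is not told which $f_j$ is active. It explores a small neighborhood, where each unsuccessful step must reveal a new active function.

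---

**Algorithm 2: Audited local ascent**

**Parameters:** $\delta=\varepsilon/(12\kappa)$, $\Delta=\delta\varepsilon/3$, $\xi=\Delta/4$.

**State:** a list of *chains*, which are sequences of at most $s$ records, and a current output, initially $0$. The list is initially empty. A revocation deletes every chain containing the revoked record.

**Repeat:** if the list is empty, create a record at $0$, confirm it $m$ times, and on success append it as a chain. Otherwise let $(R_1,\dots,R_j)$ be the last chain, where $R_i$ has point $x_i$ and answer $(v_i,g_i)$. Let $y$ maximize
$$M(\theta)=\min_{i\le j}\big(v_i+\langle g_i,\theta-x_i\rangle\big)$$
over $(1-\delta)x_1+\delta\Theta$.

1. If $M(y)\le v_1+2\Delta$, set the output to $x_1$ and sweep the chain until a revocation occurs.

2. Otherwise create a record $R$ at $y$, with stored value $v$. Put $S=(R)$ if $v\ge v_1+\Delta$, and $S=(R_1,\dots,R_j,R)$ if not. If $|S|\le s$, confirm $S$ $m$ times and on success append it. If $|S|=s+1$, perform one void sweep of $S$.

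---

### 3.4 Time Complexity and Precision

Between batches, Algorithm 1 solves linear and convex quadratic programs whose number and size are polynomial in $d$, $m$ and $\log(1/\varepsilon)$. It also projects onto $\Theta$ and computes an approximate John ellipsoid [21]. Algorithm 2 maximizes a minimum of at most $s$ affine functions over a copy of $\Theta$. Our efficiency claim treats these standard convex problems as primitives. We do not analyze bit complexity.

Like Theorem 1 of [1], our results assume that uncorrupted values are exact. Our perturbation scale $\sigma$ satisfies $\log(1/\sigma)=O(k\log k+\log(1/(\xi\beta)))$. It is much smaller than the scale in [1], and we do not claim comparable stability under dense noise.

## 4 Provably Optimal Robustness

For $1\le s\le d$, let $\mathcal F_s$ be the class of $L$-Lipschitz minima of $s$ concave $\lambda$-smooth functions, and put $\kappa=\max(1,\lambda\mathcal B/L)$. Let $\mathcal F_{d+1}$ be the class of all concave $L$-Lipschitz functions. The class in Theorem 1 of [1] is $\mathcal F_1$.

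**Definition 1 (breakdown point).** The breakdown point of a class is the supremum of the $\rho$ such that, on every domain $\Theta$, the minimax expected error with $N$ measurements and at most $\rho N$ corruptions tends to zero as $N\to\infty$.

Fix a moment in a run. A record is *bad* if its stored answer is false or it has been revoked by that moment. Otherwise it is *good*. A set or sweep is *clean* if all its records are good. The next lemma charges almost all work outside clean sweeps to the adversary.

**Lemma 3.** *Suppose that all queries are made in sweeps, that ordinary sweeps have at most $s$ records, and that void sweeps have $s+1$. Suppose also that when a sweep starts, each member other than the youngest has at least $m$ uncancelled passes. Then the bad records have at most $\ell$ uncancelled passes in total, and*

$$T\le(1+1/m)(s+1)\ell+s(G+1),$$

*where $G$ is the number of completed clean ordinary sweeps.*

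Our main result follows by bounding $G$.

**Theorem 1.** *Let $1\le s\le d+1$, $F\in\mathcal F_s$, $\varepsilon,\eta\in(0,1]$ and $\gamma\in(0,1)$. With $m=\lceil10/\eta\rceil$, run Algorithm 1 if $s=d+1$ and Algorithm 2 otherwise. For a sufficiently large universal constant $C$, put*

$$N_0=\begin{cases}C\,d^7\eta^{-4}\log(2d/\varepsilon),&s=d+1,\\ C\,d\,s^2\kappa\,\eta^{-3}\varepsilon^{-2},&s\le d.\end{cases}$$

*Against every adversary, the following holds with probability at least $1-\gamma$. Whenever $N$ measurements have been taken, $K$ of them were corrupted, and*

$$N\ge(1+\eta)(s+1)K+N_0,$$

*the current output $\hat\theta$ satisfies $F(\theta^*)-F(\hat\theta)\le\varepsilon\mathcal BL$.*

The factor $s+1$ cannot be lowered, even with unlimited computation and knowledge of $K$.

**Theorem 2.** *Let $1\le s\le d+1$, let $\Theta$ be a ball of diameter $\mathcal B$, and let $N\le(s+1)K$. For every randomized algorithm taking $N$ measurements, there are $F\in\mathcal F_s$ and an adversary making at most $K$ corruptions such that*

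$$\Pr\Big[F(\theta^*)-F(\hat\theta)\ge\frac{\mathcal BL}{2s}\Big]\ge\frac1{s+1}.$$

**Corollary.** *The breakdown point of $\mathcal F_s$ is exactly $1/(s+1)$. If $K\le\rho N$ and $\eta=1-(s+1)\rho>0$, then with probability at least $1-\gamma$ one attains error*

$$2d\,\mathcal BL\exp\Big(-\frac{\eta^6N}{Cd^7}\Big)\quad(s=d+1),\qquad \mathcal BL\,s\sqrt{\frac{Cd\kappa}{\eta^5N}}\quad(s\le d).$$

Indeed, $(1+\eta)(s+1)\rho=1-\eta^2$, so Theorem 1 applies once $\eta^2N\ge N_0$. Letting $\gamma\to0$ gives convergence in expectation, and Theorem 2 gives the converse.

For a direct comparison with [1], we also record what Lemma 1 gives for plain gradient ascent. This is a routine consequence of the decoder.

**Theorem 3.** *Let $F$ be concave and $L$-Lipschitz, and let $k\ge d+1$. Run $T$ epochs of projected ascent with step sizes $\mathcal B/(L\sqrt{t+1})$, taking each gradient from one batch at a fresh site with $\xi=1/(2\sqrt T)$ and $\beta=\gamma/T$. Suppose that all but $b$ epochs have fewer than $(k-d)/2$ corruptions. Then, with probability at least $1-\gamma$,*

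$$F(\theta^*)-\frac1T\sum_{t=0}^{T-1}F(\theta_t)\le2\mathcal BL\Big(\frac1{\sqrt T}+\frac bT\Big).$$

Taking $k=2d$ and $b=0$ recovers the guarantee of [1, Theorem 1] without smoothness and without a limit on $T$. With $k=2d$ and a total budget $K$, the bound is $O(\mathcal BL(\sqrt{d/N}+K/N))$. By Theorem 2, the term $K/N$ is necessary for high-confidence guarantees on $\mathcal F_{d+1}$ once $K/N\ge1/(d+2)$.

## 5 Conclusion

When corruptions may occur anywhere in a run, the tolerable fraction is $1/2$ for smooth concave rewards, $1/(s+1)$ for minima of $s\le d$ of them, and $1/(d+2)$ for general concave Lipschitz rewards. We have not optimized the additive term $N_0$. Without corruptions, about $d^2$ values are sufficient [11] and necessary [22, 23] at inverse-polynomial high accuracy. Whether that cost is compatible with the sharp constant $d+2$ remains open.

## 6 Appendix

### 6.1 Definitions

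A function is *$L$-Lipschitz* if $|F(x)-F(y)|\le L\|x-y\|$. It is *$\lambda$-smooth* if its gradient is $\lambda$-Lipschitz. Our hypotheses are required only within some known positive distance of $\Theta$. Decreasing $\xi$ and $\sigma$ keeps all points in that neighborhood and changes none of the bounds on the number of measurements.

The *adversary* knows $F$, the algorithm and all random choices made so far. It chooses each reported value after seeing the point to be measured. A measurement is *corrupted* if the reported value differs from the value of $F$.

### 6.2 Proof of Lemma 1

**The site.** Put $\omega=\xi/(3\sqrt d)$ and $x'=x+\zeta$, with $\zeta$ uniform on $[-\omega,\omega]^d$. Almost surely $F$ is differentiable at $x'$. For the *nodes* $t_j=j/k$, $1\le j\le k$, let $u_j=(t_j,t_j^2,\dots,t_j^d)$. The measurement points are $x'+\sigma u_j$. Set

$$\Gamma=(2k)^k,\qquad\tau=\frac{2kd^{3/2}\sigma^2}{\omega\beta},\qquad\chi=\frac{5\Gamma^4\tau}{\sigma}.$$

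Since $\chi$ is proportional to $\sigma$, we can choose $\sigma\le1$ with $2(d+1)\chi/\omega\le\beta/2$. Also draw a uniformly shifted grid of mesh $\omega$ in $\mathbb R$.

Define $P(t)=F(x')+\sigma\sum_{i=1}^d\partial_iF(x')t^i$. By concavity,

$$0\le P(t_j)-F(x'+\sigma u_j)\le2F(x')-F(x'+\sigma u_j)-F(x'-\sigma u_j).$$

The total variation distance between $\zeta$ and $\zeta+z$ is at most $\|z\|_1/(2\omega)$. Hence $z\mapsto\mathbb EF(z+\zeta)$ is $(\sqrt d/\omega)$-smooth, and the right side has expectation at most $d^{3/2}\sigma^2/\omega$. By Markov's inequality and a union bound, with probability at least $1-\beta/2$,

$$|F(x'+\sigma u_j)-P(t_j)|\le\tau\quad\text{for all }j.\tag{3}$$

With probability at least $1-\beta/2$, no coordinate of $(F(x'),\nabla F(x'))$ is within $\chi$ of a grid point. Assume both events.

To *round* a pair $(v,g)$, round each coordinate down to the grid and then project $g$ onto the unit ball. Let $A^*$ be the rounding of $(F(x'),\nabla F(x'))$. This gives (a). Every pair within $\chi$ of $(F(x'),\nabla F(x'))$ in each coordinate also rounds to $A^*$.

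**Interpolation.** Write $\|\cdot\|_1$ for the sum of the absolute values of a polynomial's coefficients. Each linear factor in a Lagrange basis polynomial on our nodes has norm at most $2k$. Therefore:

(I) If a polynomial of degree at most $n<k$ is bounded by $\mu$ in absolute value at $n+1$ nodes, then its norm is at most $\Gamma\mu$. So is its absolute value at every node.

**The decoder.** Let $y_1,\dots,y_k$ be the reported values and let $e=\lfloor(k-d-1)/2\rfloor$. Seek polynomials $E,Q$ with $\deg E\le e$, $\deg Q\le e+d$ and

$$\max_j|E(t_j)|=1,\qquad|Q(t_j)-y_jE(t_j)|\le\tau\quad\text{for all }j.$$

This takes $k$ linear programs, one for each choice of a node where $E=1$. If there is no solution, return any answer with $w=0$.

Otherwise let $\hat P$, of degree at most $d$, interpolate the reports at the $d+1$ nodes where $|E|$ is largest. Let $\hat P_0,\dots,\hat P_d$ be its coefficients. Return the rounding $A$ of $(\hat P_0,\hat P_1/\sigma,\dots,\hat P_d/\sigma)$. Say that node $j$ *agrees* if $|y_j-\hat P(t_j)|\le4\Gamma^3\tau$. If $q$ nodes disagree, return the weight $w=\max\{0,1-2q/(k-d)\}$.

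If $d+1$ uncorrupted nodes agree, then (3) and (I) give $\|\hat P-P\|_1\le5\Gamma^4\tau$. Consequently,

$$d+1\text{ uncorrupted nodes agree}\ \Longrightarrow\ A=A^*.\tag{4}$$

**The case $c\le e$.** A solution exists: take $E$ vanishing at the corrupted nodes and $Q=PE$. For any solution, $|Q-PE|\le2\tau$ at the uncorrupted nodes, of which there are at least $k-e\ge e+d+1$. By (I),

$$|(y_j-P(t_j))E(t_j)|\le3\Gamma\tau\quad\text{for all }j.$$

Again by (I), $|E|<1/\Gamma$ at no more than $e$ nodes. Thus $|y_j-P(t_j)|\le3\Gamma^2\tau$ at the interpolation nodes, and $\|\hat P-P\|_1\le3\Gamma^3\tau$. All uncorrupted nodes therefore agree. Hence $A=A^*$ and $c\ge q=(k-d)(1-w)/2$.

**The case $c>e$.** Now $c\ge(k-d)/2$, which proves (b) if $A=A^*$ or $w=0$. Otherwise (4) gives $k-c-q\le d$, so $c\ge k-d-q=(k-d)(1+w)/2$. ∎

### 6.3 Proof of Lemma 3

Suppose $V$ void sweeps have completed. For each of them, delete from the transcript the last answer of each of its $s+1$ audits, counting creation as an audit. These answers equal the stored answers, so at least one is a lie. There remain $T'=T-(s+1)V$ answers, of which $\ell'\le\ell-V$ are lies.

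Among the remaining answers for record $i$, let $a_i$ agree with the stored answer, let $b_i$ disagree, and let $\ell_i$ be lies. Let $p_i$ be the number of its uncancelled passes. Its counter is $a_i-b_i$. This equals $p_i$ between audits, lies in $[0,p_i]$ during an audit, and is $0$ after revocation. Also $a_i\ge p_i$. There are three cases.

- If the record is good, then $\ell_i=b_i$, so $a_i+b_i\le2\ell_i+p_i$.
- If it is true and revoked, then $\ell_i=b_i=a_i$, so $a_i+b_i=2\ell_i$ and $p_i\le\ell_i$.
- If it is false, then $\ell_i\ge a_i\ge b_i$, so $a_i+b_i\le2\ell_i$ and $p_i\le\ell_i$.

Therefore

$$\sum_{i\text{ bad}}p_i\le\ell',\qquad T'\le2\ell'+\sum_{i\text{ good}}p_i.\tag{5}$$

We count the uncancelled passes of good records by the sweeps in which they occur.

- By (5), at most $\ell'$ completed ordinary sweeps contain a bad record. Each contributes at most $s-1$.
- An abandoned sweep contributes at most $s$. It contributes nothing if the revoked record was the youngest. Otherwise that record had at least $m$ uncancelled passes. A record is revoked only once, so by (5) there are at most $\ell'/m$ sweeps of the latter kind.
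- The completed clean ordinary sweeps and the running sweep contribute at most $s(G+1)$.

Thus $T'\le(s+1+s/m)\ell'+s(G+1)$. Adding $(s+1)V$ proves the lemma. ∎

### 6.4 Proof of Theorem 1

We show that whenever the current output is not $\varepsilon$-optimal,

$$T\le(1+3/m)(s+1)\ell+T_0,\tag{6}$$

where $T_0=O(m^2d^6\log(2d/\varepsilon))$ for Algorithm 1 and $T_0=O(ms^2\kappa/\varepsilon^2)$ for Algorithm 2. The theorem then follows from Lemma 2, since

$$(1+1/m)^2(1+3/m)\le e^{5/m}\le e^{\eta/2}\le1+\eta.$$

#### Algorithm 1

We first check that its choices exist. John's theorem supplies the coordinates in Step 2, with a factor two to spare for approximation. In Step 2(a), $z(S)$ is a nonnegative combination of the gradients of the active constraints. By Carathéodory's theorem for cones, at most $d$ of them suffice, and these form $S'$.

In Step 2(b), the records of $S$ and $\mathcal O$ together exclude $\{|z|\le\delta\}$. Otherwise the center of a translate would lie in $W\subset\{|z|\le1\}$ and give $\nu(S)\le1$. In Steps 1 and 2(b), the centers of the translates contained in a given cut, or in $W_0$, form a convex set. These sets have empty intersection, so Helly's theorem supplies at most $d+1$ records that suffice. The chosen set is nonempty because $W_0$ contains a translate of the body.

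Every record in either list has passed at least $m$ times. Hence Lemma 3 applies with $s=d+1$.

**Lemma 4.** *If the records chosen in Step 1 are true, the output is $\varepsilon$-optimal.*

*Proof.* The ball of radius $r$ about $\theta^*$ lies in $W_0$, so some chosen cut satisfies $\langle a,\theta^*-y\rangle<r$. As $\|h\|\le2$, this gives $\langle h,\theta^*-y\rangle\le2r$.

Put $n=h-g$. The projection property gives $\langle n,\theta^*-x\rangle\ge0$, and $\|g\|\le1$ gives $\langle g+n,x-y\rangle\ge0$. By (2),

$$2r\ge\langle h,\theta^*-y\rangle\ge\langle g,\theta^*-x\rangle\ge F(\theta^*)-F(x)-\xi.$$

Choosing the record with the largest stored value loses at most another $2\xi$. The error is at most $2r+3\xi=\varepsilon$. ∎

**Lemma 5.** *Whatever answers are received, $|\mathcal I|\le D$ and $|\mathcal O|\le n_0:=1+d\log_2(2\sqrt d/r)$.*

*Proof.* In Step 2(a), the new cut has $z(S)$ on its boundary. So every $z$ feasible for $S'\cup\{R\}$ has $|z-z(S)|\ge\delta$. Since $z(S)$ is the minimum-norm point of the convex feasible set of $S'$,

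$$|z|^2\ge|z(S)|^2+|z-z(S)|^2\ge\nu(S)+\delta^2.$$

Thus $\nu$ starts at a value of at least $\delta^2$ and increases by at least $\delta^2$ along $\mathcal I$. Deletions preserve this property. Every set except the last has $\nu\le1$, so $|\mathcal I|\le D$.

Now write $\mathcal O=(S_1,\dots,S_n)$. Let $W_j$ be the intersection of $W_0$ with the cuts in $S_1,\dots,S_j$. When $S_j$ was appended, $S_1,\dots,S_{j-1}$ were already in the list. Hence $W_{j-1}$ contains the polytope $W$ of that stage. In the coordinates of that stage, $W_{j-1}$ has inradius at least $1/(2d)$, while $W_j$ has inradius at most $\delta$.

A full-dimensional polytope $X$ with inradius $\varrho$ satisfies

$$\frac{\varrho}{d}\operatorname{area}(X)\le\operatorname{vol}(X)\le\varrho\operatorname{area}(X).$$

The first inequality follows by decomposing $X$ into cones over its facets from an incenter. The second follows by assigning each point to a nearest facet. Surface area is monotone under inclusion of convex bodies, so

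$$\operatorname{vol}(W_j)\le\delta\operatorname{area}(W_{j-1})\le2d^2\delta\operatorname{vol}(W_{j-1})=\tfrac12\operatorname{vol}(W_{j-1}).$$

This also holds if $W_j$ has empty interior. Volume ratios do not depend on the affine coordinates. Finally, $W_{n-1}$ contains a Euclidean ball of radius $r$, because $S_n$ was appended in Step 2. Hence $(2r/\sqrt d)^d\le4^d2^{-(n-1)}$, which gives $n\le n_0$. ∎

Suppose the current output is not $\varepsilon$-optimal. We bound $G$.

Every finished execution of Step 1 ended in a revocation, so its set is not clean. By Lemma 4, neither is the set of a running execution. Step 1 therefore contributes no clean sweeps.

A confirmation of a clean set is never abandoned. A clean set appended to $\mathcal O$ is never deleted, so there are at most $n_0$ such sets. Every other set appended to $\mathcal O$ accounts for at least $H$ passes of bad records. By Lemma 3 there are at most $\ell/H$ of those, and only those can be deleted. The number of stages is therefore at most $1+n_0+2\ell/H$.

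A clean set appended to $\mathcal I$ stays there until the stage ends, so there are at most $D$ per stage. The running confirmation contributes at most $H$ sweeps. Since $H=m^2D$,

$$G\le H(n_0+1)+mD(1+n_0+2\ell/H)\le2H(n_0+1)+2\ell/m.$$

Lemma 3 now gives (6), with $T_0=(d+1)(2H(n_0+1)+1)$.

#### Algorithm 2

**Lemma 6.** *If the chain in Step 1 is true, the output is $\varepsilon$-optimal. A sequence $S$ of length $s+1$ in Step 2 contains a false record.*

*Proof.* For a true chain, (2) gives $M\ge F-2\xi$ on $\Theta$. By concavity,

$$M(y)\ge F((1-\delta)x_1+\delta\theta^*)-2\xi\ge v_1+\delta\big(F(\theta^*)-F(x_1)\big)-3\xi.$$

In Step 1 the error is therefore at most $(2\Delta+3\xi)/\delta\le\varepsilon$.

Next, label each true record by a function $f_j$ that attains the minimum at its point $x'$ from Lemma 1(a). Then $\nabla F(x')=\nabla f_j(x')$, because $f_j-F$ is differentiable and minimal there.

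Suppose a true record $R$ at $y$ extends a true chain. The tests in the algorithm give

$$v<v_1+\Delta<M(y)-\Delta.$$

Suppose also that $R$ has the same label as an earlier record $R_i$ in the chain. Both $y$ and $x_i$ lie in $(1-\delta)x_1+\delta\Theta$, so their perturbed points satisfy $\|y'-x_i'\|\le2\delta$. Smoothness of the common function gives

$$F(y')\ge F(x_i')+\langle\nabla F(x_i'),y'-x_i'\rangle-2\kappa\delta^2.$$

By Lemma 1(a),

$$v\ge v_i+\langle g_i,y-x_i\rangle-2\xi-2\kappa\delta^2\ge M(y)-\Delta,$$

a contradiction. The labels along a true sequence are thus distinct, and its length is at most $s$. ∎

The void sweeps are therefore legitimate. Every listed record has at least $m$ uncancelled passes, so Lemma 3 applies.

Call the first record of a chain its *anchor*. A revocation removes a final segment of the list, possibly empty. Listed chains with the same anchor are successive extensions of each other, so there are at most $s$ of them. The stored values of successive anchors increase by at least $\Delta$. True stored values lie in an interval of length $1+2\xi\le2$. The list thus holds at most $s(1+2/\Delta)$ clean chains, and clean chains are never deleted.

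If the output is not $\varepsilon$-optimal, Step 1 contributes no clean sweeps, as before. Counting the running confirmation,

$$G\le m\big(s(1+2/\Delta)+1\big).$$

Since $\Delta=\varepsilon^2/(36\kappa)$, Lemma 3 gives (6). This completes the proof of Theorem 1. ∎

### 6.5 Proof of Theorem 2

Center $\Theta$ at $0$ and put $R=\mathcal B/2$. By adding unused measurements, assume $N=(s+1)K$.

For $s=1$, take $F_\pm(\theta)=\pm L\langle u,\theta\rangle$ for a unit vector $u$. Answer the first $K$ measurements by $F_+$ and the rest by $F_-$. This is legal for either function. At any output the two errors sum to $2LR$. So for one of the functions, the error is at least $LR$ with probability at least $1/2$.

For $s\ge2$ we adapt Berlekamp's switching argument [9]. Since $s\le d+1$, there are unit vectors $u_1,\dots,u_s$ with sum zero and pairwise inner products $-1/(s-1)$. Define

$$F_0(\theta)=-L\max_j\langle u_j,\theta\rangle,\qquad F_i(\theta)=-L\max_{j\ne i}\langle u_j,\theta\rangle\quad(1\le i\le s).$$

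All these functions belong to $\mathcal F_s$. The function $F_i$ differs from $F_0$ only on the cone $U_i$ where $i$ is the unique maximizing index. These cones are disjoint.

Say that $\theta$ *succeeds* for a function if its error is less than $LR/s$. Since $\max F_0=0$, success for $F_0$ implies $\langle u_i,\theta\rangle<R/s$ for all $i$. Since $F_i(Ru_i)=LR/(s-1)$, success for $F_i$ implies

$$\langle u_j,\theta\rangle<-\frac{R}{s(s-1)}\quad\text{for all }j\ne i.$$

Summing gives $\langle u_i,\theta\rangle>R/s$. No point therefore succeeds for both $F_0$ and $F_i$.

Consider the following reference run. Answer the first $sK$ measurements by $F_0$. Let $I$ be the first index whose cone contains at most $K$ of them. Answer the last $K$ measurements by $F_I$.

If the true function is $F_0$, the adversary can always follow this run. If it is $F_i$, let the adversary follow the run until doing so would exceed its budget, and answer truthfully afterwards. On the event $I=i$, it follows the whole run.

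Couple all these runs by using the same random choices of the algorithm. The reference output fails for $F_0$ or for $F_I$. Hence the failure probabilities for $F_0,\dots,F_s$ sum to at least $1$, and one of them is at least $1/(s+1)$. ∎

### 6.6 Proof of Theorem 3

Normalize $\mathcal B=L=1$. With probability at least $1-\gamma$, all $T$ sites satisfy Lemma 1. Every decoded gradient has norm at most $1$, so nonexpansiveness of the projection gives

$$\langle g_t,\theta^*-\theta_t\rangle\le\frac{\sqrt{t+1}}2\big(\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2\big)+\frac1{2\sqrt{t+1}}.$$

Summation by parts bounds the sum over $t$ by $\frac32\sqrt T$.

In an epoch with fewer than $(k-d)/2$ corruptions, Lemma 1(b) shows that the answer is true. Then (2) gives

$$F(\theta^*)-F(\theta_t)\le\langle g_t,\theta^*-\theta_t\rangle+\xi.$$

In any other epoch, $F(\theta^*)-F(\theta_t)\le1\le\langle g_t,\theta^*-\theta_t\rangle+2$. The total error is at most $\frac32\sqrt T+T\xi+2b=2\sqrt T+2b$. ∎
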